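# Superlinear Size Bounds for Constant-Depth Networks of Polynomial Threshold Gates and ReLUs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove superlinear lower bounds on the number of gates in constant-depth neural networks with arbitrary real weights that compute a single Boolean output exactly. For fixed $q$ and $d$, the $N$th bit of the product of $qd+2$ $N$-bit integers requires $\omega(N)$ polynomial threshold gates of degree $q$ in depth $d$. One polynomial-time function is hard in this sense for every fixed degree and depth. It is also hard for constant-depth networks with ReLU or any other fixed piecewise polynomial activation. Multiplication in constant depth requires superlinearly many threshold gates even when two-input gates are free. For every fixed degree, each additional layer strictly increases the power of linear-size networks. The bounds are qualitative: we give no explicit rate of growth.**

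***Index Terms*—Depth–size tradeoffs, lower bounds, multiplication, polynomial threshold gates, ReLU networks.**

## I. Introduction

A feedforward neural network is measured by its *depth*, the number of layers, and its *size*, the number of gates. Siu, Roychowdhury, and Kailath [16] showed that a few extra layers can save many threshold gates. Among their constructions is a constant-depth multiplier for $N$-bit integers with $O(N^{1+\epsilon})$ threshold gates and $N^2$ two-input AND gates, the latter being regarded as cheap. Their work suggests the following question. *Does some constant depth bring the number of expensive gates down to linear, if the cheap gates are not counted at all?*

We show that the answer is no. A threshold gate fed by two-input AND gates tests the sign of a quadratic polynomial, so the question leads to networks of polynomial threshold gates. These also simulate ReLU networks, whose wires carry real numbers of unlimited precision.

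Known bounds on the number of gates are weak beyond the smallest depths. At unrestricted depth, communication complexity gives a linear bound for linear threshold gates [13]. It gives bounds that are linear up to logarithmic factors for polynomial threshold gates [11] and ReLUs [18]. Kane and Williams [8] proved a bound of $n^{3/2-o(1)}$ for linear threshold networks of depth 2, and of depth 3 with a majority output. This was recently extended to depth-3 sigmoid networks with polynomial weights and noticeable separation [10]. Stronger depth-2 bounds, for functions not known to be in P, are reviewed in [17].

At every constant depth there are superlinear bounds on *wires* [6], [7], [19], but $O(n)$ gates can have $\Theta(n^2)$ wires. Recent depth separations for ReLU networks use real-valued outputs [9] or real inputs [15]. We know of no published superlinear bound on gates at depth 4 or more for a Boolean function in P, in any of the models considered here.

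### A. Definitions and Summary of Main Results

We write $[P]$ for the truth value, 0 or 1, of a statement $P$. Logarithms are to base 2. Inputs are Boolean, weights are arbitrary reals, and connections may skip layers. A network must be correct on every input.

*Definition:* A *degree-$q$ network* is a feedforward network in which each gate computes $[p>0]$, where $p$ is a polynomial of degree at most $q$ in the inputs and earlier gates. Linear threshold networks are the case $q=1$.

*Definition:* A *mixed network* consists of linear threshold gates and arbitrary two-input Boolean gates. Its depth counts all gates, but its size counts only the threshold gates.

*Definition:* In an *analog network*, each hidden unit applies an activation to an affine function of the inputs and earlier units. Each activation is given by polynomials of degree at most $K$ on at most $K$ intervals, for a fixed $K$. An output is $[a>0]$ for an affine function $a$ of the inputs and hidden units, and the outputs count as a layer. A *ReLU network* uses the activation $\max(t,0)$.

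*Definition:* $\mathrm{PRODUCT}_D$ is the coefficient of $2^{N-1}$ in the binary expansion of the product of $D$ $N$-bit integers. $\mathrm{PRODUCT}^*$ is the same bit of $X_1X_2Y_1Y_2\cdots$. Here $X_1,X_2$ have $N$ bits, and $Y_j$ has $\lfloor N/2^{j+1}\rfloor$ bits for each $j\ge1$ for which this number is positive. Thus $\mathrm{PRODUCT}^*$ has at most $5N/2$ inputs.

In Section II we find a large set of inputs on which small changes rarely affect many gates. In Section III we use this to remove the layers of a network by differencing. The result, Theorem 1, is a necessary condition for a function to have linear size at fixed degree and depth.

In Section IV-A we deduce that $\mathrm{PRODUCT}^*$ and multiplication require superlinear size in all three models, for fixed depth, $q$, and $K$. In Section IV-B we show that additional layers can reduce a superlinear size to a linear one. Section V lists some open questions.

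## II. Stabilizing the Gates of a Network

Sections II and III concern an infinite sequence of networks of fixed degree $q\ge1$ and fixed depth $d$. Each has $n$ inputs and $m=O(n)$ nodes, counting both inputs and gates. Every object depends on $n$ unless it is called constant.

We fix a nonprincipal ultrafilter on the values of $n$. In these two sections, limits and the symbols $O,o,\Omega$ are taken along it, and an inequality need only hold on a set belonging to it. The purpose of this convention is that every bounded real sequence has a limit.

A number is *significant* if its absolute value is at least $2^{-o(n)}$. Otherwise its absolute value is at most $2^{-cn}$ for a constant $c>0$, and it is *negligible*. A set $X\subseteq\{0,1\}^n$ is significant if its density $\mu(X)$ is. Expectations are over a uniform input $x$.

We often use the pigeonhole principle in the following form. If a linear combination or integral with total absolute weight $2^{o(n)}$ is significant, then so is one of the quantities being combined.

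*Definition:* A vector $u\in\{0,1\}^n$ is *short* if its Hamming weight $|u|$ is $o(n)$. A map $T:\{0,1\}^n\to\mathbb R^m$ is *stable under* a weight $\Psi:\{0,1\}^n\to[0,1]$ if

$$\mathbb E\,\Psi(x)\Psi(x\oplus u)\,\big[\|T(x\oplus u)-T(x)\|_1\ge\epsilon m\big]\tag{1}$$

is negligible for every short $u$ and every constant $\epsilon>0$. It is *stable on* a set if it is stable under the indicator of that set.

Stability under $\Psi$ passes to any smaller weight, and to any set on which $\Psi$ has a significant minimum. Conversely, stability on all such sets implies stability under $\Psi$. Indeed, if (1) equals a significant $\xi$, the pairs inside $\{\Psi\ge\xi/2\}$ contribute at least $\xi/2$.

*Lemma 1:* Let $y:\{0,1\}^n\to\{0,1\}^m$ be stable under $\Psi$, and let $u$ be short. Suppose $|G(x)|\le\Psi(x)\Psi(x\oplus u)$ and $\mathbb E\,G$ is significant. Then, for some vector $z$,

$$\mathbb E\,G(x)\,[y(x\oplus u)-y(x)=z]$$

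is significant.

*Proof:* Let $D\ge0$ be the least integer such that the inputs with $\|y(x\oplus u)-y(x)\|_1>D$ contribute at most $|\mathbb E\,G|/2$ to $\mathbb E|G|$. Stability gives $D=o(n)$. There are only $2^{o(n)}$ vectors in $\{-1,0,1\}^m$ with at most $D$ nonzero entries, so the pigeonhole principle applies. □

We need to enforce stability by weights that can be removed later. The next definition measures their complexity.

*Definition:* A *test* is a function $[p(v)>0]$ on $\mathbb R^m$ with $\deg p\le q$. The *cost* $\|\theta\|_*$ of $\theta:\mathbb R^m\to\mathbb R$ is the infimum of $\sum_a|c_a|2^{r_a}$ over all countable expansions $\theta=\sum_ac_a\pi_a$ in which $\pi_a$ is a product of $r_a\ge0$ tests. A *penalty* is a nonnegative function of cost at most 1.

Cost is countably subadditive, submultiplicative, and at least $\sup|\theta|$. It does not increase under an affine substitution in the argument.

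Given a map $y:\{0,1\}^n\to\{0,1\}^m$, we use the following terms.

- A set $X$ *obeys* a penalty $\Lambda$ if $\max_{x\in X}\Lambda(y(x))=o(1)$.
- $\Lambda$ is *feasible* if some significant set obeys it.
- $\Lambda$ *stabilizes* a map if that map is stable on every set obeying $\Lambda$.
- $\Lambda'$ *refines* $\Lambda$ if every set obeying $\Lambda'$ obeys $\Lambda$.

The next proof uses an energy argument of the kind found in the weak regularity lemma [4].

*Lemma 2:* Let $\Lambda$ be a feasible penalty that stabilizes $y$, and let $T=([p_i>0])_{i\le m}$ be a vector of tests. Some feasible refinement of $\Lambda$ stabilizes $T(y)$.

*Proof:* We use induction on the largest degree $b$ of the $p_i$. If $b=0$, then $T$ does not vary and there is nothing to prove. Let $b\ge1$, and put $\langle f,g\rangle=m^{-1}\sum_if_ig_i$ and $\|f\|^2=\langle f,f\rangle$. An *approximant* is a linear combination of a constant number of vectors of tests of degree less than $b$, with constant coefficients.

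First fix a constant $\epsilon>0$. We maintain a feasible refinement, still called $\Lambda$, an approximant $c$, and a constant $a$ such that

$$\|T(y)-c(y)\|^2\le a+o(1)$$

on every set obeying $\Lambda$. Initially $c=0$ and $a=1$. At the start of each round, we use the induction hypothesis to refine $\Lambda$ so that it stabilizes $c(y)$.

Suppose that the stability condition for $T(y)$ fails for this $\epsilon$ on a set $X$ obeying $\Lambda$. Then there are a short $u$ and a significant set of $x$ such that $x$ and $x'=x\oplus u$ lie in $X$ and

$$\|T(v')-T(v)\|_1\ge\epsilon m,\qquad\text{where } v=y(x),\ v'=y(x').$$

After discarding a negligible set, we have $\|c(v')-c(v)\|_1<\epsilon m/3$. By Lemma 1 we may also assume that $v'-v$ is a single vector $z$. Define

$$h_i(v)=2\,[p_i(v+z)-p_i(v)>0]-1.$$

Differencing lowers the degree, so $h$ is an approximant. If $T_i$ changes between $v$ and $v'$, it changes in the direction $h_i(v)$. Therefore

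$$\langle h(v),T(v')-T(v)\rangle=\|T(v')-T(v)\|_1/m\ge\epsilon.$$

It follows that either $\langle-h(v),T(v)-c(v)\rangle\ge\epsilon/3$ or $\langle h(v'-z),T(v')-c(v')\rangle\ge\epsilon/3$. One alternative holds for at least half of the pairs. We obtain a significant $X'\subseteq X$ and an approximant $h'$ with entries $\pm1$ such that $\langle h',T-c\rangle\ge\epsilon/3$ on $y(X')$.

Put $c'=c+\epsilon h'/3$ and $A=\|T-c'\|^2$. The function $A$ has cost $O(1)$, and $A\le a-\epsilon^2/9+o(1)$ on $y(X')$. Divide its range into intervals of length $1/n$. Passing to a significant subset of $X'$, we get $A=a'+o(1)$ for a constant $a'$ with $0\le a'\le a-\epsilon^2/9$.

For a small constant $\kappa>0$, the function $(\Lambda+\kappa(A-a')^2)/2$ is a penalty. It refines $\Lambda$, and this subset obeys it. We continue with this penalty, $c'$, and $a'$. The process stops after at most $9/\epsilon^2$ such rounds, and then the stability condition holds for $\epsilon$.

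Doing this for $\epsilon=1,1/2,1/3,\ldots$ gives successive feasible refinements $\Lambda^{(j)}$. The penalty $\Lambda'=\sum_{j\ge1}2^{-j}\Lambda^{(j)}$ refines all of them, so it stabilizes $T(y)$.

It remains to check feasibility. For each constant $\eta>0$, the set $\{\Lambda'(y)\le\eta\}$ is significant, because it contains any set obeying $\Lambda^{(j)}$ once $2^{-j}<\eta$. Hence the least $\eta\ge0$ for which this set has density at least $2^{-\eta n}$ is $o(1)$. For that $\eta$, the set is significant and obeys $\Lambda'$. □

Now let $y^k(x)\in\{0,1\}^m$ list the values of the nodes of depth at most $k$, with zeros elsewhere. The inputs have depth 0, so the zero penalty stabilizes $y^0$. Each coordinate of $y^k$ is a test of $y^{k-1}$. A penalty evaluated at $y^{k-1}$ is also a penalty evaluated at $y^k$, by zeroing coordinates.

Lemma 2 therefore gives successive feasible refinements $\Lambda_k(y^{k-1})$ that stabilize $y^k$. Put $\Psi_0=1$ and

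$$\Psi_k(x)=\prod_{j=1}^k\big(1-\Lambda_j(y^{j-1}(x))\big)^n.$$

This weight has a significant minimum exactly on the sets that obey $\Lambda_k$. Consequently,

$$\mathbb E\,\Psi_k\text{ is significant, and }y^k\text{ is stable under }\Psi_k.\tag{2}$$

## III. Removing the Layers

Write $\mathbf e(t)=\exp(2\pi\sqrt{-1}\,t)$. We first show that certain functions of tests can be replaced by phases $\mathbf e(Q)$, with $Q$ a polynomial.

*Definition:* A function $\theta:\mathbb R^m\to[-1,1]$ is *tame* if, for every significant $\xi>0$, it is uniformly within $\xi$ of a function of cost $2^{o(n)}$.

Tameness is preserved by affine substitutions and by products of a constant number of factors.

*Lemma 3:* If $\Lambda$ is a penalty, then $(1-\Lambda)^n$ is tame. So is the AND of at most $m$ conditions, each of which is a Boolean function of two tests.

*Proof:* On $[-1,1]$, the function $t^n$ is within $2\exp(-D^2/2n)$ of a combination of Chebyshev polynomials of degree at most $D$, with nonnegative weights of sum at most 1 [14]. The absolute values of the coefficients of each such polynomial sum to at most $3^D$. Substituting $1-\Lambda$ gives cost at most $6^D$, and $D=o(n)$ achieves any significant error.

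For $2^{-m}\le\xi\le1/2$, the AND of $m$ bits is within $\xi$ of a real polynomial of degree $D=O(\sqrt{m\log(1/\xi)})$ [3]. For significant $\xi$ we have $D=o(n)$. In the $\pm1$ encoding, this polynomial has $2^{o(n)}$ multilinear monomials, with coefficients of absolute value at most 2. Substituting the conditions gives each monomial cost $2^{O(D)}$. □

The magnitude of a polynomial with arbitrary coefficients can range over many powers of two. The next lemma controls these magnitudes for $o(n)$ polynomials simultaneously.

*Lemma 4:* Let $y:\{0,1\}^n\to\{0,1\}^m$ be stable on a significant set $X$. Let $p_1,\ldots,p_r$ have degree at most $q$ and be positive on $y(X)$, where $r=o(n)$. Then the *scale vector*

$$s(x)=\big(\lfloor\log p_i(y(x))\rfloor\big)_{i\le r}$$

takes a single value on some significant subset of $X$.

*Proof:* We use induction on the largest degree, degree 0 being trivial. For $x\in X$, let $\mu_i(x)$ be the density of the set of points of $X$ whose first $i$ scales agree with those of $x$. Put

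$$w_i=\lceil\log(\mu_{i-1}(x)/\mu_i(x))\rceil.$$

These are nonnegative integers with sum at most $n+r$, so the vector $w$ takes at most $\binom{n+2r}{r}=2^{o(n)}$ values. Choose a significant $X_0\subseteq X$ on which $w$ and $s\bmod3$ do not vary. Write $w(J)=\sum_{i\in J}w_i$ and $W=\sum_iw_i$. On $X_0$,

$$2^{-W}\mu(X)\le\mu_r(x)\le2^{r-W}.$$

If $W=o(n)$, the lemma follows. We assume $W=\Omega(n)$ and derive a contradiction.

Within $X_0$, any choice of the first $i-1$ scales allows at most $2^{w_i}$ values of the $i$th. Hence, for every set $J$ of indices and every vector $a$,

$$\mu\{x\in X_0:s_J(x)=a\}\le2^{W-w(J)}\,2^{r-W}=2^{r-w(J)}.\tag{3}$$

Choose $\delta=o(1)$ with $1+r+\log(1/\mu(X_0))=o(\delta n)$. Let the bits of $u$ be independently 1 with probability $\delta$, and put $x'=x\oplus u$. Positivity of the noise operator and the small-set expansion theorem [12, Ch. 9] give, for every set $B$,

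$$\mu(B)^2\le\Pr(x,x'\in B)\le\mu(B)^{1+\delta}.$$

Thus $x,x'\in X_0$ with probability $2^{-o(\delta n)}$. By (3), the probability that they lie in $X_0$ and their scales agree on some $J$ with $w(J)\ge W/3$ is at most

$$2^r\,2^{\delta(r-W/3)}=2^{-\Omega(\delta n)}.$$

Also $\Pr(|u|>2\delta n)=2^{-\Omega(\delta n)}$. So there are a short $u$ and a significant set of $x$ for which $x,x'\in X_0$ and the indices of equal scales have total weight less than $W/3$.

Exchange $x$ and $x'$ where necessary, so that $J=\{i:s_i(x)>s_i(x')\}$ has weight at least $W/3$. By the pigeonhole principle and Lemma 1, both $J$ and $z=y(x')-y(x)$ take a single value on a significant set $X_1\subseteq X_0$.

For $i\in J$, the two scales differ by at least 3. The polynomial $\tilde p_i(v)=p_i(v)-p_i(v+z)$ therefore lies between $\frac34p_i$ and $p_i$ on $y(X_1)$. Its scale is $s_i$ or $s_i-1$, and so determines $s_i$, whose residue modulo 3 is known.

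The $\tilde p_i$ have smaller degree. By induction their scales, and hence $s_J$, take a single value on a significant subset of $X_1$. This contradicts (3). □

The last step of the next proof is a Fourier expansion. Expansions of a few halfspaces in phases also appear in [20].

*Lemma 5:* Let $y:\{0,1\}^n\to\{0,1\}^m$ be stable under $\Psi$, let $|G|\le\Psi$, and let $\theta$ be tame. If $\mathbb E\,G\,\theta(y)$ is significant, then so is $\mathbb E\,G\,\mathbf e(Q(y))$ for some real polynomial $Q$ of degree at most $q$.

*Proof:* Replace $\theta$ by a sufficiently close approximation of cost less than $B=2^{o(n)}$. In a suitable expansion, the products of more than $R$ tests contribute at most $B2^{-R}$, so we may discard them for some $R=o(n)$. Thus a product $\pi=\prod_{i\le r}[p_i>0]$ with $r=o(n)$ makes $\xi=|\mathbb E\,G\,\pi(y)|$ significant.

The map $y$ is stable on $X=\{x:\pi(y(x))=1,\ \Psi(x)\ge\xi/4\}$. Partition $X$ by scale vectors and order the classes by decreasing density. Keep the shortest initial segment that leaves density at most $\xi/4$.

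The last class kept and the discarded classes together form a significant set. By Lemma 4, the largest of them is significant. Hence only $2^{o(n)}$ classes are kept.

Let $\phi(t)$ equal $2t-1$ on $[1/2,1]$, equal $2-t$ on $[1,2]$, and vanish elsewhere. Then $\sum_{s\in\mathbb Z}\phi(2^{-s}t)=[t>0]$, and so

$$\pi=\sum_{s\in\mathbb Z^r}\ \prod_{i\le r}\phi(2^{-s_i}p_i).$$

At most $2^r$ terms are nonzero on any one class. Retain the $2^{o(n)}$ terms that are nonzero on some kept class. The sum of the other terms lies between 0 and $\pi$ and vanishes on the kept classes. It therefore contributes at most $\xi/2$ to the correlation with $G$. So one retained term has significant correlation with $G$.

The Fourier transform $\hat\phi$ is integrable. By Fourier inversion, this term is an integral of the functions $\mathbf e(\sum_i\lambda_i2^{-s_i}p_i)$, with total absolute weight $\|\hat\phi\|_1^r=2^{o(n)}$. One of them has significant correlation with $G$. □

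For $F:\{0,1\}^n\to\mathbb C$, put $\Delta_uF(x)=F(x\oplus u)\overline{F(x)}$. A *parity* is a function $\chi(x)=(-1)^{a\cdot x}$. We now remove the layers by Weyl differencing, a method also used in multiparty communication complexity [2].

*Theorem 1:* Fix integers $q,d\ge1$ and reals $C,\gamma>0$, and put $l=qd$. The following holds for all sufficiently large $n$. Suppose $f:\{0,1\}^n\to\{0,1\}$ has a degree-$q$ network of depth at most $d$ and size at most $Cn$. Write

$$(-1)^f=\sum_hc_hF_h,\qquad |F_h|\le1,\qquad\sum_h|c_h|\le Cn,$$

in any way, and let $R_1,\ldots,R_l$ be sets of at least $\gamma n$ inputs each. Then there are an index $h$, nonzero vectors $u_j$ supported in $R_j$, and a parity $\chi$ such that

$$|\mathbb E\,\chi\,\Delta_{u_1}\cdots\Delta_{u_l}F_h|\ge2^{-\gamma n}.$$

*Proof:* Otherwise take counterexamples for infinitely many $n$, and construct their weights $\Psi_k$. It suffices to find a significant correlation of the stated form.

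We shall use the following observation. If $|g|\le1$ and $\xi=|\mathbb E\,g|$ is significant, then each $R_j$ supports a short nonzero $u$ for which $\mathbb E\,\Delta_ug$ is significant. To see this, choose $I\subseteq R_j$ with $|I|=o(n)$ and $2^{-|I|}\le\xi^2/2$. The average of $\mathbb E\,\Delta_ug$ over all $u$ supported in $I$ equals

$$\mathbb E\,\big|\mathbb E(g\mid x_i,\ i\notin I)\big|^2\ge\xi^2,$$

and $u=0$ contributes at most $\xi^2/2$.

*Step 1: The output gate.* We have $(-1)^f=\theta(y^{d-1})$, where $\theta=1-2[p>0]$ is tame. By (2), the quantity $\mathbb E\,(-1)^f\Psi_{d-1}\theta(y^{d-1})=\mathbb E\,\Psi_{d-1}$ is significant. By the pigeonhole principle and Lemma 5,

$$\mathbb E\,F\,\Psi_k\,\mathbf e(Q(y^k))\ \text{ is significant}\tag{4}$$

for $k=d-1$, some $F=F_h$, and some $Q$ of degree at most $q$.

*Step 2: One difference.* Suppose (4) holds with $k\ge1$ and $|F|\le1$. Apply the observation to its integrand $g$, using the next unused set $R_j$. By (2) and Lemma 1, there is a $z$ such that $\mathbb E\,1_Z\Delta_ug$ is significant, where

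$$Z=\{x:y^k(x\oplus u)=y^k(x)+z\}.$$

We claim that $1_Z(x)\Psi_k(x\oplus u)$ is a tame function of $v=y^{k-1}(x)$. Let $z'$ be $z$ with the coordinates of depth $k$ set to zero, and let $p_i$ be the polynomial of gate $i$. By induction on depth, $x\in Z$ if and only if

$$z_i=u_i(1-2x_i)\quad\text{for each input }i,$$

$$z_i=[p_i(v+z')>0]-[p_i(v)>0]\quad\text{for each gate }i\text{ of depth at most }k.$$

Each condition is a function of at most two tests of $v$, so $1_Z$ is tame by Lemma 3. The same lemma gives $\Psi_k(x)=\psi(v)$ with $\psi$ tame. On $Z$ we have $\Psi_k(x\oplus u)=\psi(v+z')$, which proves the claim.

Now

$$1_Z\Delta_ug=\Big(\Delta_uF\cdot\Psi_k\cdot\mathbf e\big(Q(y^k+z)-Q(y^k)\big)\Big)\cdot1_Z\,\Psi_k(x\oplus u).$$

The map $y^{k-1}$ is stable under $\Psi_k$. Lemma 5 therefore replaces the tame factor by $\mathbf e(Q'(y^{k-1}))$, with $\deg Q'\le q$. Thus (4) holds again, with $\Delta_uF$ in place of $F$ and with the polynomial

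$$Q(y^k+z)-Q(y^k)+Q'(y^{k-1}).$$

*Step 3: One layer.* Suppose $Q=Q_1+Q_2$, where $\deg Q_1\le b$, $\deg Q_2\le q$, and $Q_2$ involves no node of depth $k$. Step 2 produces a polynomial of the same form with $b-1$ in place of $b$. After $q$ repetitions, the polynomial depends only on $y^{k-1}$.

Apply Lemma 5 once more, with the weight $\Psi_{k-1}$ and the tame factor $(1-\Lambda_k)^n$. This gives (4) with $k-1$ in place of $k$. We reach $k=0$ after $q(d-1)$ differences in all.

*Step 4: The inputs.* Now $\mathbb E\,F\chi\,\mathbf e(Q(x))$ is significant, with $\chi=1$. Apply the observation, and note that $\Delta_u\chi=\pm1$ for any parity $\chi$. Split the inputs into $2^{|u|}$ subcubes according to their values on the support of $u$. One subcube contributes significantly, and on it $x\oplus u=x+z$ for a single $z$.

The indicator of a subcube is an average of signed parities. Hence $\mathbb E\,(\Delta_uF)\chi'\,\mathbf e(Q(x+z)-Q(x))$ is significant for some parity $\chi'$. After $q$ repetitions the polynomial has degree 0. We have then taken one difference in each of the $qd$ sets $R_j$. □

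*Remark 1:* The argument does not extend to parity gates. One layer of $O(n)$ parity gates can encode a good linear code, and such an encoder is stable on no significant set.

## IV. Bounding the Size for Specific Functions

Asymptotic notation now has its ordinary meaning. We first reduce the other two models to polynomial threshold gates.

*Lemma 6:* Fix $d$ and $K$. A mixed or analog network of depth $d$ and size $s$ with $t$ outputs can be simulated by a degree-$q$ network of depth $d$ and size $O(s+t)$, where $q$ depends only on $d$ and $K$. For ReLU networks one can take $q=d$.

*Proof:* In a mixed network, a two-input gate depends on at most $2^d$ inputs and threshold gates. It is therefore a polynomial of degree at most $2^d$ in them. Substitute these polynomials into the threshold gates, and use one gate for each output.

In an analog network, consider a unit with argument $a$. For each breakpoint $b$ of its activation, introduce the gates $[a>b]$ and $[a<b]$. The indicator of each interval is affine in these gates. By induction, a unit of depth $j$ is a polynomial of degree $D_j$ in the inputs and the new gates of depth at most $j$, where $D_0=1$ and $D_j\le1+KD_{j-1}$. The new gates and the outputs thus have degree at most $D_{d-1}$. A ReLU equals $a[a>0]$, which gives $D_j=j+1$. □

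### A. Iterated Product and Multiplication

*Theorem 2:* For fixed $q$ and $d$, every degree-$q$ network of depth $d$ computing $\mathrm{PRODUCT}_{qd+2}$ or $\mathrm{PRODUCT}^*$ has size $\omega(N)$. Consequently, $\mathrm{PRODUCT}^*$ requires size $\omega(N)$ in mixed and analog networks of every fixed depth.

*Proof:* Put $l=qd$. Let $f$ be the coefficient of $2^{N-1}$ in $X_1X_2Y_1\cdots Y_l$, where $Y_j$ has $\lfloor N/2^{j+1}\rfloor$ bits. Both functions restrict to $f$: the first by setting high-order bits to zero, the second by setting the remaining factors to one. The number of inputs of $f$ satisfies $2N\le n\le5N/2$.

On $\mathbb Z/2^N\mathbb Z$, the $\pm1$ version of the top bit is a square wave. Its Fourier coefficients vanish at even frequencies and are $O(1/|h|)$ at odd frequencies $h$ with $|h|\le2^{N-1}$. So $(-1)^f$ is a combination, with total absolute weight $O(N)$, of the functions

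$$F_h=\mathbf e(hX_1X_2Y_1\cdots Y_l/2^N),\qquad h\text{ odd}.$$

Let $R_j$ be the set of bits of $Y_j$, and let $u_j\ne0$ be supported there. Then

$$\Delta_{u_1}\cdots\Delta_{u_l}F_h=\mathbf e(cX_1X_2/2^N),\qquad c=h\prod_{j=1}^l\big((Y_j\oplus u_j)-Y_j\big).$$

Fix the $Y_j$. The $j$th factor is nonzero and has absolute value less than $2^{N/2^{j+1}}$. Hence the largest power $2^\nu$ dividing $c$ has $\nu\le N/2$.

Consider the matrix with entries $\mathbf e(cX_1X_2/2^N)$. Two rows are equal if their indices agree modulo $2^{N-\nu}$, and are orthogonal otherwise. Its operator norm is therefore $2^{(N+\nu)/2}$. A parity is a function of $X_1$ times a function of $X_2$, so its correlation with the matrix is at most $2^{-(N-\nu)/2}\le2^{-N/4}$.

This bound survives averaging over the $Y_j$. If $f$ had size at most $CN$ for infinitely many $N$, it would contradict Theorem 1 for a small enough constant $\gamma<1/10$. The last assertion follows from Lemma 6. □

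*Corollary 1:* At every fixed depth, multiplying two $N$-bit integers requires size $\omega(N)$ in networks of any fixed degree, in mixed networks, and in analog networks.

*Proof:* By Lemma 6 it suffices to consider degree $q$. Suppose that depth $d$ and size $CN$ suffice for infinitely many $N$. A binary tree of height $j$ of these multipliers computes the product of $2^j$ integers modulo $2^N$, in depth $jd$ and size at most $2^jCN$. Choose a constant $j$ with $2^j\ge qjd+2$, and set the surplus factors to one. This contradicts Theorem 2. □

*Remark 2:* The multiplier of [16] is a mixed network. Its $O(N^{1+\epsilon})$ threshold gates therefore cannot be reduced to $O(N)$ at any constant depth, however many two-input gates are added.

### B. Trading Depth for Size

We next construct functions whose size drops to linear when layers are added. We use sparse random parities at many scales, an idea from the bounded-depth encoders of Gál *et al.* [5]. We also use the result of [16] that the parity of $t$ bits has a linear threshold network of depth 3 and size $O(\sqrt t)$.

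*Theorem 3:* For each fixed $l\ge1$, there is a sequence of Boolean functions $H_l$ with linear threshold networks of depth $4l+4$ and size $O(n)$, such that degree-$q$ networks of depth $d$ for $H_l$ have size $\omega(n)$ whenever $qd=l$.

*Proof:* Sums of bits in this proof are modulo 2. Let $k=8^L$ and $M=2l\cdot36^{2l}k$. Take a forest of complete 4-ary trees of height $L$ with $M$ leaves in all. It has $M4^{-j}$ nodes at height $j$.

The inputs are $x^1,\ldots,x^l\in\{0,1\}^k$ and two bits $\alpha_i,\beta_i$ for each leaf $i$. Other input lengths are handled by padding.

For each $r\le l$ and each node $w$ at height $j$, choose a linear form $a_{r,w}$ independently. It is the sum of $8^j$ independently sampled coordinates of $x^r$, each multiplied by an independent fair bit. Let $C_r(x^r)_i$ be the sum of $a_{r,w}$ along the path from leaf $i$ to its root. Define

$$H_l=\sum_i\alpha_i\beta_i\prod_{r=1}^lC_r(x^r)_i.$$

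*Step 1: The choice of forms.* We claim that some choice has the following property. For every $A\subseteq\{1,\ldots,l\}$ and all nonzero $u_r$, $r\in A$, the vectors $C_r(u_r)$ are simultaneously 1 on at least $36^{-|A|}M$ leaves.

Fix such a tuple. Let $u_r$ be a member of largest weight, with $k8^{-j-1}<|u_r|\le k8^{-j}$. At height $j$, the sample for $a_{r,w}$ meets the support of $u_r$ with probability at least $1-e^{-1/8}>1/9$. Thus $a_{r,w}(u_r)$ takes each value with probability at least $1/18$.

Condition on all forms except the $a_{r,w}$ at height $j$. Suppose the other members of the tuple have common support of density $\rho\ge36^{1-|A|}$. The density for the whole tuple is then an average of $M4^{-j}$ independent variables in $[0,1]$, with mean at least $\rho/18$. By Hoeffding's inequality, it is below $\rho/36$ with probability at most $\exp(-4lk4^{-j})$.

The number of tuples with all weights at most $k8^{-j}$ is at most $(e8^j)^{lk8^{-j}}\le\exp(2lk4^{-j})$. The probability that some minimal failing tuple exists is therefore at most $(L+1)\exp(-2^{L+1})<1$. Fix a choice with no failure.

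*Step 2: The lower bound.* For nonzero $u_r$ supported on the bits of $x^r$,

$$\Delta_{u_1}\cdots\Delta_{u_l}(-1)^{H_l}=(-1)^{\sum_{i\in S}\alpha_i\beta_i},$$

where $S$ is the common support of the $C_r(u_r)$. Its correlation with any parity is at most $2^{-|S|}$, and $|S|\ge36^{-l}M=\Omega(n)$. Theorem 1 gives the lower bound.

*Step 3: The upper bound.* Expand each product into terms $\prod_ra_{r,w_r}$, where the $w_r$ lie on the path from leaf $i$ to its root. Order the indices $r$ by the height of $w_r$, breaking ties by $r$. This assigns a unique permutation $\tau$ to each term.

For each $\tau$, put $V_0(w)=\alpha_w\beta_w$ at leaves and $V_0(w)=0$ elsewhere. For $1\le s\le l$, put

$$V_s(w)=a_{\tau(s),w}\sum_{w'}V_{s-1}(w').$$

Here $w'$ ranges over the proper descendants of $w$, together with $w$ itself if $s=1$ or $\tau(s-1)<\tau(s)$. Then $H_l$ is the sum of $V_l(w)$ over all $w$ and $\tau$.

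At height $j$, a form $a_{r,w}$ takes $O(8^{j/2})$ gates in depth 3. Each $V_s(w)$ takes $O(2^j)$ gates and four layers beyond $V_{s-1}$. With one layer for $V_0$ and three for the final parity, the depth is $4l+4$. For fixed $l$, the size is

$$O\Big(\sum_jM4^{-j}8^{j/2}\Big)=O(M)=O(n).\qquad\square$$

*Corollary 2:* Fix $q,d\ge1$.

1. Some sequence of Boolean functions has degree-$q$ networks of size $O(n)$ in depth $d+1$, but not in depth $d$.
2. Some sequence of Boolean functions has ReLU networks of size $O(n)$ in depth $4d^2+4$, but requires $\omega(n)$ ReLUs in depth $d$.

*Proof:* Suppose the first statement is false. By choosing a worst network for each $n$, we get a constant $B$ with the following property: every depth-$(d+1)$ network with at most $n$ inputs and $n$ gates has a depth-$d$ equivalent of size at most $Bn$.

Apply this to the top $d+1$ layers of a deeper linear-size network, treating all lower nodes as inputs. The depth falls by one and the size stays linear. A constant number of repetitions puts $H_{qd}$ in depth $d$ and linear size, contrary to Theorem 3.

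For the second statement, take $H_{d^2}$. Lemma 6 gives the lower bound. For the upper bound, give the threshold gates integer weights and use $[a>0]=\max(a,0)-\max(a-1,0)$. □

## V. Concluding Remarks

At fixed depth and degree, a linear number of polynomial threshold gates cannot compute even one bit of a suitable integer product. The same is true of ReLUs, and of threshold gates assisted by any number of two-input gates.

The proof has three limitations. First, it gives no rate for the ratio of size to input length. In particular, it does not approach the $n^{1+\epsilon}$ bounds that, for certain self-reducible functions, would imply superpolynomial ones [1]. Second, the weights $\Psi_k$ may concentrate on a vanishing fraction of the inputs, so the proof says nothing about networks that err on a constant fraction. Third, it does not cover smooth activations such as the sigmoid, for which differencing lowers no degree.

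It would be interesting to remove any of these limitations, and to decide whether multiplication has threshold networks of linear size when the depth is unrestricted.

## References

[1] E. Allender and M. Koucký, "Amplifying lower bounds by means of self-reducibility," *J. ACM*, vol. 57, 2010.

[2] L. Babai, N. Nisan, and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *J. Comput. Syst. Sci.*, vol. 45, 1992.

[3] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, "Bounds for small-error and zero-error quantum algorithms," in *Proc. 40th IEEE Symp. Foundations Comput. Sci.*, 1999.

[4] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[5] A. Gál, K. A. Hansen, M. Koucký, P. Pudlák, and E. Viola, "Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

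[6] R. Impagliazzo, R. Paturi, and M. Saks, "Size–depth tradeoffs for threshold circuits," *SIAM J. Comput.*, vol. 26, 1997.

[7] V. Kabanets, D. M. Kane, and Z. Lu, "A polynomial restriction lemma with applications," in *Proc. 49th ACM Symp. Theory Comput.*, 2017.

[8] D. M. Kane and R. Williams, "Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits," in *Proc. 48th ACM Symp. Theory Comput.*, 2016.

[9] N. Krishnan and E. Mossel, "Depth lower bounds for ReLU networks with binary inputs," arXiv:2606.18540.

[10] J. Li, D. Reichman, R. Williams, and T. Wu, "New gate, weight and wire complexity bounds for sigmoid neural networks," arXiv:2611.21910.

[11] N. Nisan, "The communication complexity of threshold gates," in *Combinatorics, Paul Erdős Is Eighty*, vol. 1, 1993.

[12] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

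[13] V. P. Roychowdhury, A. Orlitsky, and K.-Y. Siu, "Lower bounds on threshold and related circuits via communication complexity," *IEEE Trans. Inform. Theory*, vol. 40, 1994.

[14] S. Sachdeva and N. K. Vishnoi, "Faster algorithms via approximation theory," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[15] I. Safran, "Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks," arXiv:2608.23877.

[16] K.-Y. Siu, V. P. Roychowdhury, and T. Kailath, "Depth–size tradeoffs for neural computation," *IEEE Trans. Comput.*, vol. 40, 1991.

[17] T. S. Tomar, "Lower bounds for inner product and Kronecker powers: Composite moduli, threshold gates, and linear circuits of every depth," arXiv:2612.00720.

[18] G. Vardi, D. Reichman, T. Pitassi, and O. Shamir, "Size and depth separation in approximating benign functions with neural networks," in *Proc. Conf. Learning Theory*, 2021.

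[19] H. Zhou and J. Li, "ScaleShift: Base-two wire lower bounds for threshold circuits," arXiv:2612.00239.

[20] "Subexponential-time agnostic learning of halfspace compositions," arXiv:2612.42369.
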